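# Lower Bounds for Sample-based Optimal Transport and Barycenter Problems with Fixed Features

Claude

*Autonomous unpublished manuscript*

## Abstract

In the sample-based formulation of optimal transport, the target enters only through the means of $M$ feature functions. We determine how accurately these means can specify the solution, in the worst case over targets in a ball, when the features are fixed in advance. The cost is quadratic, the dimension is $d\ge2$, and the source is known exactly. It has a bounded, compactly supported density that is bounded below on some ball.

For every family of $M$ bounded features, we construct two weighted sample sets of $O(M)$ points with identical feature means. Their optimal maps differ by at least $cM^{-1/(2d)}$ in $L^2$, and their barycenters with the source differ by as much in the Wasserstein distance. For a uniform source on a convex body, a histogram attains this rate up to a factor $\sqrt{\log M}$. For such a source, accuracy $\varepsilon$ therefore takes $\varepsilon^{-2d}$ fixed features up to logarithms, although $O(\varepsilon^{-d})$ features determine the target itself to that accuracy.

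## 1 Introduction

Let $\mu$ and $\nu$ be compactly supported probability measures on $\mathbb R^d$, the first with a density. The quadratic optimal transport problem

$$W_2^2(\mu,\nu)=\min_{T_\sharp\mu=\nu}\int|x-T(x)|^2\,d\mu(x)\tag{1.1}$$

has a unique solution $T_\nu$, which is the gradient of a convex function [5]. The same map gives the barycenter of $\mu$ and $\nu$ with weights $1-t$ and $t$ [1]. This is the McCann interpolant [15]

$$B_t(\nu)=\big((1-t)\,\mathrm{id}+t\,T_\nu\big)_\sharp\mu .\tag{1.2}$$

Kuang and Tabak [13] adapted both problems to sample sets by replacing the constraint $T_\sharp\mu=\nu$ with the agreement of finitely many feature means. They use moments, kernels on a grid and kernels placed by the mean-shift algorithm. They report better results than those of a histogram discretization in a one-dimensional test, and they name the selection of features in high dimension as a place for improvement. This raises the question of how much any selection can achieve.

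Moment constraints were also studied by Alfonsi, Coyaud, Ehrlacher and Lombardi [2], who obtained rates for the optimal value with particular test functions on an interval. A general approximation theory is developed in [10]. We are concerned with the solution itself, and with all feature families at once.

Two bounds follow from existing results. Among $M+2$ points at mutual distance of order $M^{-1/d}$, a linear dependence gives two disjointly supported measures with the same $M$ feature means. Hence no family determines $T_\nu$ to better than order $M^{-1/d}$.

In the other direction, one can combine a histogram with a stability theorem. Delalande and Mérigot [9] proved that $\nu\mapsto T_\nu$ is Hölder continuous with exponent $1/6$. The sharp exponent with respect to $W_2$ is $1/3$, as shown in [16] for uniform sources on convex bodies; see also [14, 18, 22]. This gives accuracy $M^{-1/(3d)}$. The three-atom example that proves sharpness in [16] does not improve the lower bound, because a single linear feature tells its two targets apart.

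In this article we close the gap between these exponents. For $d\ge2$ and a uniform source on a convex body, the best worst-case accuracy of $M$ fixed features, over targets in a ball, lies between

$$c\,M^{-1/(2d)}\qquad\text{and}\qquad C\,M^{-1/(2d)}\sqrt{\log M},\tag{1.3}$$

both for the map and for the barycenter. The main contribution is the lower bound, which holds for much more general sources. It says that no fixed family of features improves on a histogram by a power of $M$. The upper bound is an endpoint variant of the stability theory just cited, and we prove it to show that the exponent is exact.

The lower bound starts from the geometry of [16], in which a light mass lies between two heavy ones. We show that any $M$ features confuse the surface measure of some hyperplane with a diffuse measure. We then place the heavy mass on that hyperplane. Light mass on the hyperplane forces the optimal map to draw on the middle of the source, whereas diffuse light mass is drawn almost entirely from elsewhere.

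Section 2 formulates the problem, states the results and derives their consequences for the formulation of [13]. Section 3 constructs the two sample sets. Section 4 proves the upper bound, and Section 5 discusses limitations and open questions.

## 2 The accuracy of a family of features

### 2.1 The sample-based formulation

Throughout, $d\ge2$, all targets are probability measures on a fixed closed ball $\mathcal Y\subset\mathbb R^d$, and $|E|$ denotes the Lebesgue measure of a set $E$.

**Definition 2.1 (Admissible source).** A probability measure $\mu$ is *admissible* if it has compact support and a bounded density, and this density is bounded below by a positive constant on some ball.

**Definition 2.2 (Equivalence).** Given bounded Borel functions $F_1,\dots,F_M:\mathcal Y\to\mathbb R$, called *features*, we write $\nu\sim\nu'$ if

$$\int F_j\,d\nu=\int F_j\,d\nu',\qquad j=1,\dots,M.\tag{2.1}$$

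For empirical measures, this is Definition 3.1 of [13]. A *weighted sample set* is a finitely supported probability measure.

We use three standard facts.

1. A gradient of a convex function that pushes $\mu$ to $\nu$ equals $T_\nu$ almost everywhere [5]. If $\nu$ is finitely supported, then $T_\nu$ is the gradient of a maximum of affine functions whose slopes are the atoms of $\nu$.
2. The map $\nu\mapsto T_\nu\in L^2(\mu)$ is continuous for weak convergence [21, Corollary 5.23]. By compactness, it is uniformly continuous with respect to $W_2$.
3. Given a finite positive measure on a Borel set and $n$ integrable functions, some positive measure with at most $n$ atoms in that set gives them the same integrals. This is the Richter–Tchakaloff theorem; see [4].

### 2.2 The main results

**Theorem 2.3 (Lower bound).** *Let $\mu$ be admissible and let $0<t<1$. There are constants $c,C>0$, depending only on $\mu$, $\mathcal Y$ and $t$, with the following property. For every $M\ge1$ and every family of $M$ features, there are weighted sample sets $\nu\sim\nu'$, each of at most $CM$ points, such that*

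$$\|T_\nu-T_{\nu'}\|_{L^2(\mu)}\ \ge\ W_2\big(B_t(\nu),B_t(\nu')\big)\ \ge\ c\,M^{-1/(2d)}.\tag{2.2}$$

**Theorem 2.4 (Upper bound).** *Let $\mu$ be uniform on a convex body. Suppose that the features are nonnegative, sum to one on $\mathcal Y$, and have supports of diameter at most $\delta\le1/2$. Then all targets $\nu\sim\nu'$ satisfy*

$$\|T_\nu-T_{\nu'}\|^2_{L^2(\mu)}\le C\,\delta\log(1/\delta),\tag{2.3}$$

*where $C$ depends only on $\mu$ and $\mathcal Y$.*

A histogram or a smooth partition of unity with at most $M$ elements achieves $\delta=O(M^{-1/d})$, so the two theorems give (1.3). The first inequality in (2.2) holds for all targets, by coupling the two interpolants through $x$.

Several comparisons help to interpret Theorem 2.3.

- The features may be discontinuous and may be tailored to $\mu$ and $t$. They only have to be chosen before the target.
- A histogram determines $\nu$ within $O(M^{-1/d})$ in $W_2$. Thus the interior of a Wasserstein geodesic needs the square of the number of features that its endpoint needs.
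- The loss is not explained by the size of the class of solutions. On a convex body, a normalized convex Lipschitz potential can be encoded to uniform accuracy $\varepsilon^2$ with $O(\varepsilon^{-d})$ bits [6]. By (4.6) below, these bits give the map to accuracy $\varepsilon$.
- The sample size $CM$ has the smallest possible order, since $2n(d+1)+1$ suitable features separate all measures with at most $n$ atoms [3].
- The hypothesis $d\ge2$ is necessary. On the line, $\|T_\nu-T_{\nu'}\|_{L^2(\mu)}=W_2(\nu,\nu')$, and a histogram has accuracy $O(1/M)$.

### 2.3 Consequences for sample-based maps and barycenters

The sample sets in the definitions of [13] have equal weights, and the features are $C^1$. The lower bound persists in this setting, although we lose control of the sample size.

**Corollary 2.5.** *If the features in Theorem 2.3 are $C^1$, then (2.2) holds, with $c/2$ in place of $c$, for two equivalent equally weighted sample sets of the same finite size. Repeated points are allowed.*

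*Proof.* Discard features until $1,F_1,\dots,F_M$ are linearly independent, and write $F=(F_1,\dots,F_M)$. The partial derivatives of $F$ at interior points of $\mathcal Y$ then span $\mathbb R^M$. Hence, for some $k$, the map $(z_1,\dots,z_k)\mapsto k^{-1}\sum_i F(z_i)$ is a submersion somewhere. Every sufficiently small vector is therefore $\int F\,d(\zeta'-\zeta)$ for two $k$-point empirical measures $\zeta,\zeta'$.

Take $\nu,\nu'$ from Theorem 2.3, and $n$-point empirical measures $\nu_n\to\nu$ and $\nu_n'\to\nu'$. For a fixed integer $q$ and large $n$, we can choose $\zeta,\zeta'$ so that

$$(1-\tfrac1q)\nu_n+\tfrac1q\zeta\ \sim\ (1-\tfrac1q)\nu'_n+\tfrac1q\zeta'.$$

Both sides are empirical measures of $qnk$ points. They are arbitrarily close to $\nu$ and $\nu'$ when $q$ and then $n$ are large, so fact 2 gives the claim. □

The sample-based map and barycenter of [13, Definitions 3.3 and 3.4] depend on the target only through its feature means. The two targets above therefore define the same sample-based problem, whatever source sample is used. Any solution of that problem has error at least $(c/4)M^{-1/(2d)}$ for one of the two targets.

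Kernels placed by mean shift depend on the data, so Theorem 2.3 does not apply to them directly. It does apply when their means are known with finite precision.

**Corollary 2.6.** *Let $\mu$ be admissible, $0<t<1$, $0<h\le1$ and $L\ge1$. There are weighted sample sets $\nu,\nu'$ with*

$$W_2\big(B_t(\nu),B_t(\nu')\big)\ge c\sqrt{h/L},\qquad c=c(\mu,\mathcal Y,t)>0,$$

*whose means differ by at most $e^{-L}$ for every kernel $K(y)=\exp(-|y-z|^2/2s^2)$ with $z\in\mathbb R^d$ and $s\ge h$.*

*Proof.* Translate so that $\mathcal Y$ has center $0$, and call its radius $\rho$. Write $K(y)=\mathbb E\,e^{iG\cdot(y-z)/s}$ with $G$ standard Gaussian. Discard the event $|G|>nh/(e^2\rho)$. On its complement, replace $e^{iG\cdot y/s}$ by its Taylor polynomial of degree $n-1$. This approximates $K$ on $\mathcal Y$ by a polynomial, with error at most

$$e^{-n}+\mathbb P\big(|G|>nh/(e^2\rho)\big).$$

For $n=\lceil CL/h\rceil$ with $C$ large, the error is at most $e^{-L}/2$. Now apply Theorem 2.3 to the at most $n^d$ monomials of degree less than $n$. □

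## 3 Equivalent sample sets with distant barycenters

This section proves Theorem 2.3. The targets will be $\nu=\beta+\alpha$ and $\nu'=\beta+\alpha'$, with a common heavy part $\beta$ and light parts $\alpha,\alpha'$ that have the same feature integrals.

We first normalize the problem. The substitution $x=x_0+t\kappa\tilde x$, $y=y_0+(1-t)\kappa\tilde y$ preserves the optimality of maps. It turns $(1-t)x+ty$ into a constant plus $t(1-t)\kappa(\tilde x+\tilde y)$. Taking $\kappa$ small, we may therefore assume the following:

- the density of $\mu$ is bounded below on the ball $B(0,10)$;
- the ball $\mathcal Y$ contains $B(0,3)$;
- the measures to be compared are $(\mathrm{id}+T_\nu)_\sharp\mu$ and $(\mathrm{id}+T_{\nu'})_\sharp\mu$.

Constants in this section depend only on the normalized source, and not on the choice of orthonormal coordinates. The light parts will be supported in the closed unit ball $D$.

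### 3.1 A hyperplane that the features do not resolve

The first lemma uses an average over directions, a device familiar from lower bounds for the widths of ridge functions [19].

**Lemma 3.1.** *Let $f_1,\dots,f_n$ be bounded Borel functions on $D$. There are a hyperplane $H=\{y:\theta\cdot y=b\}$, with $|\theta|=1$ and $|b|\le1/2$, and a function $r\in L^2(D)$, such that*

$$\int_{H\cap D}f_j\,dS=\int_Df_j\,r\,dy\quad(j=1,\dots,n),\qquad \|r\|_{2}^2\le C\,n^{1/d}.\tag{3.1}$$

*Proof.* Let $e_1,\dots,e_k$, with $k\le n$, be linear combinations of the $f_j$ that form an orthonormal basis of their span in $L^2(D)$. For each $(\theta,b)$, put

$$r_{\theta,b}=\sum_i\Big(\int_{H\cap D}e_i\,dS\Big)e_i .$$

Each $f_j$ agrees with its expansion in this basis outside a null set. By Fubini's theorem, the identities in (3.1) hold for almost every $(\theta,b)$.

Extend the $e_i$ by zero and let $Q(\omega)=\sum_i|\hat e_i(\omega)|^2$. Bessel's inequality gives $Q\le|D|$, and Plancherel's theorem gives $\int Q\le(2\pi)^dn$. The Fourier transform of $b\mapsto\int_{H\cap D}e_i\,dS$ is $s\mapsto\hat e_i(s\theta)$. Consequently, splitting at $|\omega|=\Lambda$,

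$$\int_{S^{d-1}}\int_{\mathbb R}\|r_{\theta,b}\|_2^2\,db\,d\theta=\frac1\pi\int_{\mathbb R^d}\frac{Q(\omega)}{|\omega|^{d-1}}\,d\omega\le C\big(\Lambda+n\Lambda^{1-d}\big).$$

Take $\Lambda=n^{1/d}$. Among the pairs with $|b|\le1/2$ for which the identities hold, choose one at which $\|r_{\theta,b}\|_2^2$ does not exceed its average. □

### 3.2 The common part of the two targets

Fix a hyperplane $H$ with $|b|\le 1/2$, and choose coordinates in which $H=\{y_1=b\}$. Write $x=(x_1,x_2,\bar x)$ with $\bar x\in\mathbb R^{d-2}$. When $d=2$, all barred terms are omitted.

Let $0<\ell\le1/100$. Let $\Gamma$ be an $\ell$-net of the closed ball of radius $2$ in $\mathbb R^{d-2}$, with at most $C\ell^{2-d}$ points. Define

$$\chi(\bar x)=\max_{p\in\Gamma}\Big(p\cdot\bar x-\frac{|p|^2}2\Big),\qquad \varphi_0(x)=bx_1+2|x_2|+\chi(\bar x).\tag{3.2}$$

Where it exists, $\nabla\chi(\bar x)$ is the point of $\Gamma$ nearest to $\bar x$. The slopes of $\varphi_0$ form the set

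$$\Sigma=\{b\}\times\{-2,2\}\times\Gamma\subset H\cap B(0,3),$$

which is at distance at least $1$ from $D$.

We prescribe the potential of the heavy atoms and let their masses adjust. This is a discrete version of the obstacle problem of optimal partial transport [8].

**Lemma 3.2.** *Let $\alpha'$ be a finitely supported positive measure on $D$ of mass less than one. There is a convex function $\varphi'=\varphi_0+u$, with $u\ge0$ and $u$ $4$-Lipschitz, such that the set $U=\{u>0\}$ satisfies*

$$(\nabla\varphi')_\sharp(\mu|_U)=\alpha',\qquad\nabla\varphi'=\nabla\varphi_0\ \text{ a.e. outside }U.\tag{3.3}$$

*Proof.* Write $\alpha'=\sum_i a_i\delta_{y^i}$ with distinct $y^i$ and $a_i>0$. Set

$$\varphi'(x)=\max\Big\{\varphi_0(x),\ \max_i\,(x\cdot y^i-\psi_i)\Big\},\qquad J(\psi)=\int\varphi'\,d\mu+\sum_ia_i\psi_i .$$

Since

$$J(\psi)\ge\Big(1-\sum_ia_i\Big)\max_i\psi_i^-+\sum_ia_i\psi_i^+-C,$$

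the function $J$ has a minimizer. Ties between distinct slopes occur on a null set, so $\partial J/\partial\psi_i=a_i-\mu\{\nabla\varphi'=y^i\}$. The vanishing of these derivatives gives (3.3). Finally, $u$ is the positive part of the difference between a $1$-Lipschitz and a $3$-Lipschitz function. □

Given $\alpha'$, we define

$$\beta=(\nabla\varphi_0)_\sharp(\mu|_{\mathbb R^d\setminus U}).\tag{3.4}$$

This measure is supported on $\Sigma$. By fact 1, $T_{\beta+\alpha'}=\nabla\varphi'$.

### 3.3 Diffuse mass avoids the middle of the source

Write $E^\ell$ for the closed $\ell$-neighborhood of a set $E$. Condition (3.5) below says that, at resolution $\ell$, the measure $\alpha'$ behaves like a density of $L^2$ norm $\gamma$. Its total mass can be of order $\gamma$. The point of the lemma is that the part coming from a central slab of the source is essentially quadratic in $\gamma$.

**Lemma 3.3.** *There is $\varepsilon_0>0$ with the following property. Suppose that $\alpha'$ in Lemma 3.2 has mass at most $\varepsilon_0$, and that*

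$$\alpha'(E)\le\gamma\,|E^\ell|^{1/2}\quad\text{for every compact }E\subset D.\tag{3.5}$$

*Then*

$$\mu\big(U\cap\{|x_1|\le4\}\big)\le C\big(\gamma^2+\gamma\sqrt\ell\,\big).\tag{3.6}$$

*Proof.* If $u(z)>4$ at some $z\in B(0,9)$, then $B(z,1)\subset U$. This is impossible for small $\varepsilon_0$, since $\mu(U)\le\varepsilon_0$. Hence $u\le4$ on $B(0,9)$.

Put $n(s)=\mu(U\cap\{|x_1|\le s\})$. Fix $4\le s<s+\tau\le5$, and let

$$I(\bar y)=\int_{-s-\tau}^{s+\tau}u(\sigma,0,\bar y)\,d\sigma .$$

For $|\sigma|\le5$ and $|\bar y|\le2$, the points $(\sigma,x_2,\bar y)$ with $|x_2|<u(\sigma,0,\bar y)/4$ lie in $U\cap B(0,10)$. The lower bound on the density of $\mu$ gives

$$\int_{|\bar y|\le2}I(\bar y)\,d\bar y\le C\,n(s+\tau).\tag{3.7}$$

Next we locate the image of $U\cap\{|x_1|\le s\}$. Let $x\in\operatorname{supp}\mu$ be a point of this set at which $y=\nabla\varphi'(x)\in D$ exists. For $z=(\sigma,0,\bar y)$, convexity and $\varphi'\ge\varphi_0$ give

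$$
\begin{aligned}
u(z)&\ge\varphi_0(x)+y\cdot(z-x)-\varphi_0(z)\\
&=(y_1-b)(\sigma-x_1)+\big[2|x_2|-y_2x_2\big]+\big[\chi(\bar x)-\bar y\cdot\bar x\big]+\big[|\bar y|^2-\chi(\bar y)\big].
\end{aligned}
$$

The first bracket is nonnegative. The second is at least $-|\bar y|^2/2-C\ell$, as one sees by choosing $p\in\Gamma$ within $\ell$ of $\bar y$ in (3.2). The third is at least $|\bar y|^2/2$. Thus

$$u(\sigma,0,\bar y)\ge(y_1-b)(\sigma-x_1)-C\ell .$$

Integrate over those $\sigma$ that have the sign of $y_1-b$ and satisfy $s+\tau/2\le|\sigma|\le s+\tau$. Since $u\ge0$, we obtain

$$|y_1-b|\le C\tau^{-2}\big(I(\bar y)+\ell\big).\tag{3.8}$$

Let $E$ be the set of $y\in D$ that satisfy (3.8). The function $I$ is $40$-Lipschitz. Hence points of $E^\ell$ satisfy (3.8) with a larger constant, as well as $|y_2|\le2$ and $|\bar y|\le2$. By (3.7),

$$|E^\ell|\le C\tau^{-2}\big(n(s+\tau)+\ell\big).$$

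From (3.3) and (3.5) we conclude that

$$n(s)\le\alpha'(E)\le C\gamma\,\tau^{-1}\big(n(s+\tau)+\ell\big)^{1/2}.\tag{3.9}$$

We iterate this inequality in the manner of De Giorgi. For $n_j=n(5-2^{-j})$, Young's inequality gives

$$n_j\le\tfrac18\,n_{j+1}+C\,4^j\big(\gamma^2+\gamma\sqrt\ell\,\big).$$

Multiply by $8^{-j}$ and sum over $j\ge0$. Since $n_j\le1$, this yields (3.6). □

### 3.4 Mass on the hyperplane reaches the middle of the source

We now keep $\beta$ and replace $\alpha'$ by another light part. The new potential need not agree with $\varphi_0$ anywhere, and the next argument does not require it to.

**Lemma 3.4.** *After decreasing $\varepsilon_0$, the following holds. Let $\alpha$ and $\alpha'$ be finitely supported positive measures on $D$ of equal mass, at most $\varepsilon_0$. Let $\beta$ be given by (3.4). Then $T=T_{\beta+\alpha}$ satisfies*

$$\mu\big\{x:\ |x_1|\le1,\ |x_2|\le\tfrac12,\ T(x)\in D\big\}\ge c\,\alpha(H).\tag{3.10}$$

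*Proof.* Write $T=\nabla\varphi$, where $\varphi$ is a maximum of affine functions with distinct slopes in $\Sigma\cup D$.

We first show that

$$y=\nabla\varphi(x)\in H\cap D\quad\Longrightarrow\quad|x_2|\le\tfrac12,\quad|\bar x|\le2.\tag{3.11}$$

The measures $\beta+\alpha$ and $(\nabla\varphi_0)_\sharp\mu$ share the part $\beta$, so their $W_2$ distance is at most $6\sqrt{\varepsilon_0}$. Let $\eta=1/100$. By fact 2, if $\varepsilon_0$ is small, every open ball of radius $\eta$ in $B(0,10)$ contains a point $z$ with $|\nabla\varphi(z)-\nabla\varphi_0(z)|\le\eta$.

Choose $\sigma\in\{-1,1\}$ with $\sigma x_2=|x_2|$, and a unit vector $e$ with $e\cdot(\bar x-\bar y)=|\bar x-\bar y|$. Take such a point $z$ in the ball centered at $(0,\sigma\eta,\bar y+e/2)$. Then $0<\sigma z_2<2\eta$. The slope $\nabla\varphi(z)$ must lie in $\Sigma$, so

$$\nabla\varphi(z)=(b,2\sigma,p),\qquad|p-\bar y-e/2|\le3\eta .$$

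The first coordinates of $y$ and $\nabla\varphi(z)$ are equal. Monotonicity of $\nabla\varphi$ therefore gives

$$
\begin{aligned}
0&\le(x_2-z_2)(y_2-2\sigma)+(\bar x-\bar z)\cdot(\bar y-p)\\
&\le-|x_2|+6\eta-(\tfrac12-3\eta)|\bar x-\bar y|+(\tfrac12+\eta)(\tfrac12+3\eta).
\end{aligned}
$$

Hence $|x_2|+0.47\,|\bar x-\bar y|\le0.34$, which proves (3.11).

Now consider the affine pieces of $\varphi$ whose slopes lie in $H$. The difference of any two of them is independent of $x_1$. Let $G$ be the set of $(x_2,\bar x)$, with $|x_2|\le1/2$ and $|\bar x|\le2$, at which some piece with slope in $H\cap D$ strictly exceeds all pieces with slopes in $\Sigma$.

By (3.11), almost every point sent to $H\cap D$ belongs to $\mathbb R\times G$. Since $\mu$ has bounded density and bounded support,

$$\alpha(H)\le\mu(\mathbb R\times G)\le C|G|.$$

On the other hand, no piece with slope in $\Sigma$ is maximal anywhere on $\mathbb R\times G$. Thus $T\in D$ almost everywhere on $[-1,1]\times G$. This set lies in $B(0,10)$, so its $\mu$-measure is at least $c|G|$. □

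### 3.5 Proof of the lower bound

*Proof of Theorem 2.3.* Apply Lemma 3.1 to $1,F_1,\dots,F_M$, obtaining $H$ and $r=r^+-r^-$. With a small constant $\varepsilon>0$ to be chosen, set

$$\ell=\varepsilon M^{-1/d},\qquad\gamma=\ell\,\|r\|_2,\qquad\text{so that}\qquad\gamma^2\le C\varepsilon\ell .\tag{3.12}$$

By (3.1), the positive measures

$$\ell\,dS|_{H\cap D}+\ell\,r^-dy\qquad\text{and}\qquad\ell\,r^+dy$$

have the same feature integrals and the same mass. This mass is at most $C\gamma\le C\varepsilon$, hence at most $\varepsilon_0$ when $\varepsilon$ is small.

We discretize them using fact 3. In the first measure, treat the two summands separately, preserving their masses and feature integrals. This gives a measure $\alpha$ with at most $2(M+1)$ atoms and with $\alpha(H)\ge c\ell$.

For the second measure, partition $D$ into at most $C\ell^{-d}$ Borel cells of diameter at most $\ell$. Preserve the feature integrals and the mass of every cell. The resulting measure $\alpha'$ has at most $M+C\ell^{-d}$ atoms. It satisfies (3.5), because the cells that meet $E$ lie in $E^\ell$, and so

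$$\alpha'(E)\le\ell\int_{E^\ell\cap D}r^+\,dy\le\gamma\,|E^\ell|^{1/2}.$$

Define $\beta$ by (3.4), and put $\nu=\beta+\alpha$ and $\nu'=\beta+\alpha'$. These probability measures are equivalent, and each has at most $C\varepsilon^{-d}M$ atoms.

To compare their interpolants, consider the sets

$$P=\{z:|z_1|\le2,\ |z_2|\le\tfrac32\},\qquad P^+=\{z:|z_1|<3,\ |z_2|<2\}.$$

Lemma 3.4 gives

$$(\mathrm{id}+T_\nu)_\sharp\mu\,(P)\ge c_1\ell,$$

with $c_1$ independent of $\varepsilon$.

Almost everywhere outside $U$, the second coordinate of $x+T_{\nu'}(x)$ has absolute value $|x_2|+2$, so the point is not in $P^+$. On $U$ we have $T_{\nu'}(x)\in D$, so $x+T_{\nu'}(x)\in P^+$ forces $|x_1|\le4$. Lemma 3.3 and (3.12) therefore give

$$(\mathrm{id}+T_{\nu'})_\sharp\mu\,(P^+)\le C(\varepsilon+\sqrt\varepsilon\,)\,\ell\le c_1\ell/2,$$

once $\varepsilon$ is fixed small enough.

Every coupling of the two interpolants must then move a mass of at least $c_1\ell/2$ from $P$ to the complement of $P^+$, over a distance of at least $1/2$. Their squared Wasserstein distance is thus at least $c_1\varepsilon M^{-1/d}/8$. □

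## 4 The accuracy of histogram features

This section proves Theorem 2.4. We move one target to the other and test the change of potential against a linearized Neumann problem, in the spirit of [12, 14, 16].

### 4.1 Estimates for the linearized problem

Let $\mu$ be uniform on a smooth, uniformly convex body $\Omega$, with $B(0,r_0)\subset\Omega\subset B(0,R)$. Let $\varphi$ be smooth up to the boundary with $D^2\varphi>0$ there, and put $A=(D^2\varphi)^{-1}$.

For $g\in L^2(\mu)$ with mean $\bar g$, let $w\in H^1(\Omega)$ solve

$$\int A\nabla w\cdot\nabla\zeta\,d\mu=-\int(g-\bar g)\,\zeta\,d\mu\qquad\text{for all }\zeta\in H^1(\Omega),\tag{4.1}$$

and define $Sg=A\nabla w$. If $g$ is smooth, then so is $w$. In that case $Sg=\nabla W\circ\nabla\varphi$, where $W=w\circ(\nabla\varphi)^{-1}$.

Part (I) of the next lemma is a continuous form of the cell moment estimate in [16], from which we also take the weight $R^2-|x|^2$. In part (II), an obstacle problem replaces the Calderón–Zygmund decomposition, an idea used for Riesz transforms in [17].

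**Lemma 4.1.** *The following bounds hold independently of $\varphi$.*

*(I) $\|Sg\|_{L^2(\mu)}\le2R\,\|g\|_{L^2(\mu)}$.*

*(II) If $g\ge0$ and $\bar g=1$, then $\|Sg\|_{L^1(\mu)}\le C(R)\big(1+\log\|g\|_{L^2(\mu)}\big)$.*

*Proof of (I).* It suffices to treat smooth $g$ of mean zero. The field $\xi=Sg$ has divergence $g$ and is tangent to $\partial\Omega$. The matrix $D\xi=(D^2W\circ\nabla\varphi)\,D^2\varphi$ is the product of a symmetric matrix and a positive definite one, so its eigenvalues are real. Hence $V=g\xi-(\xi\cdot\nabla)\xi$ satisfies

$$\operatorname{div}V=g^2-\operatorname{tr}\big((D\xi)^2\big)\le g^2 .$$

On $\partial\Omega$, with outer normal $n$, tangency and convexity give $V\cdot n=\xi\cdot(\xi\cdot\nabla)n\ge0$. Integrating against $\varrho=(R^2-|x|^2)/2$, we find

$$\int\varrho\,g^2\,d\mu\ge\int x\cdot V\,d\mu=\int\big(|\xi|^2+2g\,x\cdot\xi\big)\,d\mu .$$

The last equality uses $x\cdot(\xi\cdot\nabla)\xi=\xi\cdot\nabla(x\cdot\xi)-|\xi|^2$ and one more integration by parts. It follows that $\int|\xi+gx|^2d\mu\le R^2\int g^2d\mu$, which proves (I). □

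*Proof of (II).* Fix $\lambda>1$. Let $v$ minimize

$$\int\Big(\tfrac12A\nabla v\cdot\nabla v+(\lambda-g)v\Big)\,d\mu$$

over nonnegative $v\in H^1(\Omega)$. A minimizer exists by Poincaré's inequality, since $\lambda>\bar g$. The first variation

$$\Lambda(\zeta)=\int\big(A\nabla v\cdot\nabla\zeta+(\lambda-g)\zeta\big)\,d\mu$$

is nonnegative when $\zeta\ge0$. It vanishes when $|\zeta|$ is bounded by a multiple of $v$.

For smooth $\zeta\ge0$ and $\epsilon>0$, we therefore have

$$0\le\Lambda(\zeta)=\Lambda\big(\zeta\,(1-v/\epsilon)^+\big)\le\int(1-v/\epsilon)^+\big(A\nabla v\cdot\nabla\zeta+\lambda\zeta\big)\,d\mu .$$

Since $\nabla v=0$ almost everywhere on $\{v=0\}$, the right side tends to $\lambda\int_{\{v=0\}}\zeta\,d\mu$ as $\epsilon\to0$. Thus $\Lambda(\zeta)=\int(\lambda-\tilde g)\zeta\,d\mu$ for a function $\tilde g$ with $0\le\tilde g\le\lambda$ and $\tilde g=\lambda$ on $\{v>0\}$.

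Taking $\zeta=1$ shows that $\tilde g$ has mean one. Consequently $\mu\{v>0\}\le1/\lambda$ and $\int\tilde g^2d\mu\le\lambda$. Comparison with (4.1) gives $S(\tilde g-g)=A\nabla v$, so $Sg=S\tilde g$ almost everywhere on $\{v=0\}$. Applying (I) to $\tilde g$ and to $g$, we obtain

$$\mu\{|Sg|>\lambda\}\le\min\Big\{\frac{1+4R^2}{\lambda},\ \frac{4R^2\|g\|_{L^2(\mu)}^2}{\lambda^2}\Big\}.\tag{4.2}$$

Integrate in $\lambda$, using the trivial bound up to $1$, the first bound up to $\|g\|_{L^2(\mu)}^2$, and the second beyond it. □

### 4.2 Proof of the upper bound

*Proof of Theorem 2.4.* Let $m_j=\int F_j\,d\nu=\int F_j\,d\nu'$. The measure

$$\sum_{m_j>0}m_j^{-1}(F_j\nu)\otimes(F_j\nu')$$

is the law of a pair $(Y,Y')$ with marginals $\nu,\nu'$ and $|Y-Y'|\le\delta$.

Translate so that $\mathcal Y$ is centered at the origin, and assume first that $\Omega$ is as in Section 4.1. Constants $C$ will depend only on $d$, $r_0$, $R$ and $\mathcal Y$.

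Fix $0<\epsilon<1$, and let $Z$ be independent of $(Y,Y')$, with a smooth density supported in $\mathcal Y$. Define a random path $Y_s$, $0\le s\le1$, by an independent choice between two cases. With probability $1-\epsilon$, put $Y_s=(1-s)Y+sY'+\epsilon Z$. Otherwise, let $Y_s$ be a uniform point of $2\mathcal Y$ that does not depend on $s$. Then $|\dot Y_s|\le\delta$, and $Y_s$ has a smooth positive density on $2\mathcal Y$.

For smooth positive densities on smooth, uniformly convex bodies, the optimal map is a diffeomorphism that is smooth up to the boundary [7, 20]. Let $T_s=\nabla\varphi_s$ be this map from $\mu$ to the law of $Y_s$, normalized by $\int\varphi_s\,d\mu=0$.

Fix $s$. On $\Omega\times2\mathcal Y$, the function $\varphi_s(x)+\varphi_s^*(y)-x\cdot y$ lies between two positive multiples of $|y-T_s(x)|^2$. Among couplings of $\mu$ with the law of $Y_{s'}$, its integral is minimized by the graph of $T_{s'}$. Comparing with the coupling $(T_s^{-1}(Y_s),Y_{s'})$ gives

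$$\|T_{s'}-T_s\|_{L^2(\mu)}^2=O(|s'-s|^2).\tag{4.3}$$

The implied constant is independent of $s'$, which is all that we need.

Let $g\ge0$ be smooth with mean one, and form $Sg=\nabla W\circ T_s$ with $\varphi=\varphi_s$. By (4.1), Taylor's formula and (4.3),

$$
\begin{aligned}
\int g\,(\varphi_{s'}-\varphi_s)\,d\mu&=-\int\nabla W(T_s)\cdot(T_{s'}-T_s)\,d\mu\\
&=-\mathbb E\big[W(Y_{s'})-W(Y_s)\big]+O(|s'-s|^2).
\end{aligned}
$$

Thus $s\mapsto\int g\varphi_s\,d\mu$ is differentiable everywhere. Its derivative is at most $\delta\,\mathbb E|\nabla W(Y_s)|=\delta\|Sg\|_{L^1(\mu)}$ in absolute value. Let $f$ be the difference between the potentials at $s=1$ and $s=0$. Lemma 4.1 and the mean value theorem give

$$\Big|\int gf\,d\mu\Big|\le C\delta\,\big(1+\log\|g\|_{L^2(\mu)}\big).\tag{4.4}$$

Given $x\in\Omega$, choose $g$ supported in $(1-\delta)x+\delta B(0,r_0)$ with $\|g\|_{L^2(\mu)}^2\le C\delta^{-d}$. Since $f$ is $C$-Lipschitz, (4.4) implies

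$$\|f\|_\infty\le C\delta\log(1/\delta).\tag{4.5}$$

On each chord of $\Omega$ parallel to a coordinate axis, the derivative of $f$ is a difference of two bounded monotone functions. Integrating by parts on these chords and summing over the axes gives

$$\int|\nabla f|^2\,d\mu\le C\|f\|_\infty.\tag{4.6}$$

Together, (4.5) and (4.6) prove (2.3) for the smoothed targets, uniformly in $\epsilon$.

Finally, let $\epsilon\to0$ while approximating a general convex body from outside by smooth, uniformly convex ones. The potentials are uniformly Lipschitz. Along a subsequence they converge uniformly on the body, and their gradients converge almost everywhere. The limiting gradients push $\mu$ to $\nu$ and $\nu'$, so they are $T_\nu$ and $T_{\nu'}$ by fact 1. Dominated convergence gives (2.3). □

## 5 Conclusions and future work

In dimension at least two, no fixed family of $M$ features determines the optimal map or the barycenter from an admissible source to better than order $M^{-1/(2d)}$, uniformly over targets in a ball. For a uniform source on a convex body, a histogram already reaches this exponent. In that setting, a gain by a power of $M$ must come from assumptions on the target, from features that depend on the data, or from a guarantee weaker than the worst case over all targets.

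The targets constructed here have most of their mass on a hyperplane. We do not know the optimal rate when the target is required to have a bounded density. We have also not decided whether the factor $\sqrt{\log M}$ can be removed by a suitable family. For barycenters of three or more measures, the lower bound persists by repeating inputs, but our upper bound covers only two.

The construction also indicates what adaptive features, such as those of [11], should look for: hyperplanes that contain two separated heavy parts of the target, together with the light mass between them. It remains open whether features chosen successively, each from the means of the earlier ones, can reach the accuracy $M^{-1/d}$ suggested by the metric entropy of the class of optimal maps.
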